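# Huber-based System Identification with Minimax Guarantees under Skewed Infinite-Variance Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under independent zero-mean sub-Gaussian noise, the Huber estimator identifies a dynamical system at the rate $\mathcal O(1/\sqrt T)$ if the noise is symmetric or the basis functions are linear. We ask whether these two conditions remain equally valuable when the noise has only a moment of order $\alpha\in(1,2)$. They do not. For linear basis functions and independent noise whose law may vary over time, we prove that the minimax error is of order $T^{-2(\alpha-1)/\alpha^2}$. This lies strictly between the rate $T^{-1/2}$ for symmetric noise and the rate $T^{-(\alpha-1)/\alpha}$ of heavy-tailed regression, which is optimal when neither condition holds. The unmodified Huber estimator attains the new rate with a threshold of order $T^{(2-\alpha)/\alpha^2}$, and no threshold of another order does. In particular, it is polynomially faster in the worst case than least-squares, the $\ell_1$-norm estimator, and Huber regression with the usual heavy-tail tuning. All three rates are matched at every confidence level, without extra logarithmic factors.

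## I. Introduction

Disturbances in engineered systems are often impulsive and one-sided, and their shape changes with the operating conditions. When the system cannot be reset, its dynamics must be learned from one trajectory driven by such disturbances. We consider
$$x_{t+1}=\bar A\phi(x_t)+w_t,\qquad t=0,\dots,T-1,\tag{1}$$
where $x_t,w_t\in\mathbb R^n$, the basis functions $\phi:\mathbb R^n\to\mathbb R^m$ are known, and the rows $\bar a_1^\top,\dots,\bar a_n^\top$ of $\bar A$ are to be estimated.

Kim and Lavaei [1], [2] proposed the Huber loss [3] for this task, as a compromise between least-squares and the $\ell_1$-norm estimator. For independent zero-mean sub-Gaussian noise, they obtain an $\mathcal O(1/\sqrt T)$ error when ***the noise is symmetric*** or ***the basis functions are linear***. The two conditions work for different reasons. Under symmetry, clipping the residual creates no bias. Under linearity, clipping does create a bias, but it multiplies a state that averages to zero.

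Heavy tails slow down this averaging. This raises the question studied here: *how much of the benefit of symmetry does linearity retain when the variance is infinite?*

Existing results suggest two conflicting answers. With a moment of order $\alpha\in(1,2)$, the optimal rate is $T^{-(\alpha-1)/\alpha}$ for a mean [4] and for regression, where it is attained by a Huber threshold of order $T^{1/\alpha}$ [5]; see also [6]. On the other hand, i.i.d. errors that are independent of centered covariates with four moments permit the rate $T^{-1/2}$ without symmetry [7]. Fast asymptotic rates are also known for autoregressions with i.i.d. innovations in a stable domain of attraction [8].

Neither answer covers the noise model of [1], in which the law may change at every step and the same noise generates the regressors. Recent finite-sample work on heavy-tailed identification assumes more than two moments [9] or multiple trajectories [10].

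**Contribution.** We show that the answer is a third rate.

1. For linear basis functions, the Huber estimator with a threshold of order $T^{(2-\alpha)/\alpha^2}$ has error $\mathcal O(T^{-2(\alpha-1)/\alpha^2})$. This multiplies the classical exponent by $2/\alpha$.
2. No estimator is faster, already in dimension two.
3. Every threshold of a different order is suboptimal. The Huber estimator therefore outperforms both estimators between which it interpolates.
4. The symmetric, linear and general cases have three distinct minimax rates, which we determine jointly in $T$ and the confidence level.

The exponents for the symmetric and general cases are familiar from independent samples. The new results concern the linear case.

**Outline.** Section II states the assumptions, and Section III introduces the estimator. Section IV presents four theorems, which are proved in Sections V–VIII. Section IX concludes.

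**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $x^{(i)}$ for the $i$th entry of $x$, and $\|x\|_U^2=x^\top Ux$. The indicator function is $\mathbb I\{\cdot\}$. Set $\phi_t=\phi(x_t)$, $w_{-1}=x_0$, and $w_j=0$ for $j<-1$. The sigma-algebra $\mathcal F_t$ is generated by $x_0,\dots,x_t$. Constants $c,C>0$ depend only on $n,m$ and the parameters in Assumptions 1–3, while $C_\delta$ may also depend on $\delta$. Their values may change between lines.

## II. Problem Formulation and Assumptions

We keep the stability condition of [1] and replace sub-Gaussianity by a moment bound.

*Assumption 1 (Stability):* The map $\phi$ is $L$-Lipschitz, $\phi(0)=0$, $\|\bar A\|\le\rho$, and $\gamma:=\rho L<1$.

*Assumption 2 (Independent Heavy-tailed Noise):* The vectors $x_0,w_0,w_1,\dots$ are independent, and $\mathbb E w_t=0$ for $t\ge0$. For some $\alpha\in(1,2)$, we have $\mathbb E\|w_t\|^\alpha\le\sigma^\alpha$ for all $t\ge-1$.

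*Assumption 3 (Small-ball Excitation):* There are $\lambda,\kappa>0$ such that $\mathbb P(|e^\top\phi_t|\ge\lambda\mid\mathcal F_{t-1})\ge\kappa$ for every unit vector $e$ and every $t\ge1$.

*Remark 1:* As in [1], the noise need not be identically distributed. Assumption 3 is the one-step form of the small-ball condition in [11]. A lower bound on second moments would not suffice here, since it could be supplied entirely by events too rare to be observed.

Since $\|x_t\|\le\sum_{k\ge0}\gamma^k\|w_{t-1-k}\|$, Minkowski's inequality gives
$$(\mathbb E\|\phi_t\|^\alpha)^{1/\alpha}\le\sigma_\phi:=\frac{L\sigma}{1-\gamma}.\tag{2}$$

Assumptions 1–3 are in force throughout. We distinguish three scenarios.

***Scenario 1 (Symmetric Noise):*** Each $w_t$, $t\ge 0$, has the same law as $-w_t$.

***Scenario 2 (Linear Basis Functions):*** $\phi(x)=\bar Bx$, where $\|\bar B\|\le L$.

***Scenario 3 (General Case):*** No further condition is imposed.

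For the lower bounds, a *reference instance* is a system that satisfies Assumptions 1–3 with $n=2$, $L=1$, $\rho=1/2$, $\sigma=10$, $\lambda=1/3$ and $\kappa=1/8$.

## III. The Huber Estimator

For $\mu>0$, let $H_\mu(z)=z^2/2$ if $|z|\le\mu$, and $H_\mu(z)=\mu|z|-\mu^2/2$ otherwise. The estimator of [1] is
$$\hat a_i\in\arg\min_{a}\sum_{t=0}^{T-1}H_\mu\big(x_{t+1}^{(i)}-a^\top\phi_t\big),\qquad i=1,\dots,n.\tag{3}$$
We interpret $\mu=\infty$ as least-squares and $\mu=0$ as the $\ell_1$-norm estimator.

Fix a row $i$ and $0<\mu<\infty$. Write $u_t=w_t^{(i)}$, $\psi=H_\mu'$ and $\zeta_t=\mathbb I\{|u_t|\le\mu/2\}$. Define
$$S=\sum_{t=0}^{T-1}\psi(u_t)\phi_t,\qquad V_b=\sum_{t=0}^{T-1}\zeta_t\,\mathbb I\{\|\phi_t\|\le b\}\,\phi_t\phi_t^\top,$$
and let $V=V_\infty$. A standard convexity argument reduces the estimation error to these quantities.

**Proposition 1.** *Suppose that $V_b\succeq c_0TI$ and $\|S\|_{V_b^{-1}}\le s$ for some $c_0,s>0$, and let $r=3s/\sqrt{c_0T}$. If $rb\le\mu/2$, then every minimizer of (3) satisfies $\|\hat a_i-\bar a_i\|<r$. The same holds if the terms with $\|\phi_t\|>b$ are deleted from both (3) and $S$.*

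*Proof:* Let $f(\Delta)$ be the objective at $\bar a_i+\Delta$, and take $\|\Delta\|=r$. If $\zeta_t=1$ and $\|\phi_t\|\le b$, then both $u_t$ and $u_t-\Delta^\top\phi_t$ lie in the quadratic region of $H_\mu$. Every other term lies above its tangent. Since $\|\Delta\|_{V_b}\ge3s$,
$$f(\Delta)-f(0)\ge-\Delta^\top S+\tfrac12\|\Delta\|_{V_b}^2\ge\|\Delta\|_{V_b}\big(\tfrac12\|\Delta\|_{V_b}-s\big)>0.$$
By convexity, all minimizers lie inside the sphere of radius $r$. ∎

Let $\beta_t=\mathbb E\psi(u_t)$. Because $\mathbb Eu_t=0$, we have $|\beta_t|\le\mathbb E[|u_t|\,\mathbb I\{|u_t|>\mu\}]$. Also $\psi(u)^2\le\mu^{2-\alpha}|u|^\alpha$. Hence
$$|\beta_t|\le\sigma^\alpha\mu^{1-\alpha},\qquad\mathbb E\psi(u_t)^2\le\sigma^\alpha\mu^{2-\alpha}.\tag{4}$$

*Remark 2:* In Scenario 2, the bias $\beta_t$ multiplies centered states, whose weighted averages are of order $T^{-(\alpha-1)/\alpha}$. This suggests an error of order
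$$\mathcal E(\mu)=\frac{\mu^{1-\alpha/2}}{\sqrt T}+\frac{\mu^{1-\alpha}}{T^{(\alpha-1)/\alpha}}.$$
The two terms agree at
$$\mu_*=T^{(2-\alpha)/\alpha^2},\qquad\text{where}\qquad\mathcal E(\mu_*)=2\,T^{-2(\alpha-1)/\alpha^2}.$$
The difficulty is to justify the first term, since $\phi_t$ may have infinite variance. We will show that large states increase the curvature $V$ enough to offset their contribution to $S$.

## IV. Main Results: A Rate Between the Two Classical Rates

The first theorem confirms the rate suggested by Remark 2. The regressors are neither truncated nor reweighted.

**Theorem 1.** *Consider Scenario 2, and let $\delta\in(0,1)$. There is a constant $K=C_\delta$ such that, when $T\ge K$ and $K\mu_*\le\mu<\infty$, every minimizer of (3) satisfies*
$$\|\hat a_i-\bar a_i\|\le\frac{K\mu^{1-\alpha/2}}{\sqrt T},\qquad\forall i\in\{1,\dots,n\},$$
*with probability at least $1-\delta$. For $\mu=K\mu_*$, the error is at most $C_\delta T^{-2(\alpha-1)/\alpha^2}$.*

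The second theorem shows that no method improves this rate.

**Theorem 2.** *Let $\delta\in(0,1/8]$ and $T\ge\log(1/\delta)$. For every estimator, there is a reference instance with $\phi(x)=x$ on which*
$$\|\hat a_1-\bar a_1\|\ge\frac1{100}\Big(\frac{\log(1/\delta)}{T}\Big)^{2(\alpha-1)/\alpha^2}$$
*with probability greater than $\delta$.*

*Remark 3:* The hard instances have a skewness whose sign changes over time. Theorem 2 thus concerns the independent noise model of [1], and makes no claim about its i.i.d. subclass.

The third theorem shows that both terms of $\mathcal E$ are unavoidable for the Huber estimator.

**Theorem 3.** *Let $T\ge1$ and $\mu\in[0,\infty]$, and let $\bar\mu$ be the point of $[1,T^{1/\alpha}]$ nearest to $\mu$. There is a reference instance in Scenario 2 on which, with probability at least $c$, every minimizer of (3) satisfies*
$$\|\hat a_1-\bar a_1\|\ge c\,\mathcal E(\bar\mu)=c\,T^{-2(\alpha-1)/\alpha^2}\Big[\Big(\frac{\bar\mu}{\mu_*}\Big)^{1-\alpha/2}+\Big(\frac{\mu_*}{\bar\mu}\Big)^{\alpha-1}\Big].$$
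*Here $c>0$ is an absolute constant.*

*Remark 4:* A deterministic threshold can therefore be rate-optimal only if it has the order of $\mu_*$. Least-squares, the $\ell_1$-norm estimator, the constant threshold of [1], and the threshold $T^{1/\alpha}$ of [5] all have worst-case error $\Omega(T^{-(\alpha-1)/\alpha})$.

The last theorem compares the three scenarios, using the following exponents.

| Scenario | Order of the threshold | Exponent $\nu$ | $\nu$ at $\alpha=3/2$ |
|---|---|---|---|
| 1 (symmetric) | $1$ | $1/2$ | $1/2$ |
| 2 (linear) | $T^{(2-\alpha)/\alpha^2}$ | $2(\alpha-1)/\alpha^2$ | $4/9$ |
| 3 (general) | $T^{1/\alpha}$ | $(\alpha-1)/\alpha$ | $1/3$ |

The *block-median estimator* splits the trajectory into $k=\lceil32\log(2/\delta)\rceil$ blocks of length $N=\lfloor T/k\rfloor$. On each block, it solves (3) with $C$ times the tabulated threshold, evaluated at $N$. It then returns the entrywise median of the $k$ estimates. In Scenario 1 only, it first deletes the transitions for which $\|\phi_t\|$ exceeds a suitable constant.

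**Theorem 4.** *Consider any of the three scenarios, and let $\delta\in(0,1/8]$.*

1. *If $T\ge C\log(1/\delta)$, the block-median estimator satisfies $\max_i\|\hat a_i-\bar a_i\|\le C(\log(1/\delta)/T)^\nu$ with probability at least $1-\delta$.*
2. *If $T\ge\log(1/\delta)$, every estimator has error at least $\frac1{100}(\log(1/\delta)/T)^\nu$ with probability greater than $\delta$ on some reference instance of that scenario.*

*Remark 5:* Under infinite variance, the condition "symmetric or linear" thus describes the identification problem itself, whichever estimator is used. Each alternative gives a polynomial gain, and the two gains differ.

## V. Proof of Theorem 1

We begin with a classical moment inequality.

**Lemma 1** ([12])**.** *Real martingale differences $X_j$ satisfy $\mathbb E|\sum_jX_j|^\alpha\le2\sum_j\mathbb E|X_j|^\alpha$. Applied to each coordinate, this gives the same inequality in $\mathbb R^m$ with the constant $2m$.*

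The next lemma provides curvature in every direction. It holds in all three scenarios.

**Lemma 2.** *Let $R=32\sigma_\phi/(\kappa\delta)$ and $c_0=\kappa\lambda^2/64$. If $\mu\ge4\sigma$ and $T\ge C_\delta$, then $V\succeq V_R\succeq c_0TI$ with probability at least $1-\delta$.*

*Proof:* Fix a unit vector $e$, and let $Z_t=\zeta_t\mathbb I\{|e^\top\phi_t|\ge\lambda\}$. The variable $\zeta_t$ is independent of $\mathcal F_t$ and has mean at least $1/2$. Thus $Z_t$ is $\mathcal F_{t+1}$-measurable and $\mathbb E[Z_t\mid\mathcal F_{t-1}]\ge\kappa/2$. Azuma's inequality over the odd times gives $\sum_tZ_t\ge\kappa T/8$ with probability at least $1-\exp(-cT)$.

For $T\ge C_\delta$, this holds on a whole $\lambda/(2R)$-net of the sphere with probability at least $1-\delta/2$. By (2) and Markov's inequality, at most $\kappa T/16$ times have $\|\phi_t\|>R$, again with probability at least $1-\delta/2$.

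On both events, every unit vector $e$ has at least $\kappa T/16$ times at which $\zeta_t=1$, $\|\phi_t\|\le R$ and $|e^\top\phi_t|\ge\lambda/2$. ∎

General self-normalized inequalities [13] contain a log-determinant, which would cost a power of $\log T$ here. We avoid it by treating one lag at a time.

**Lemma 3.** *For $j$ in a finite set of integers, let $Y_j\in\mathbb R^m$ be a function of $w_j$, and let $g_j\in\mathbb R$ be a function of $w_{j+d}$, where $d\ne0$ is a fixed integer. Set $U=TI+\sum_jY_jY_j^\top$.*

1. *If $g_j\ge0$ and $\mathbb Eg_j\le\eta$ for all $j$, then $\mathbb E\sum_jg_j\|Y_j\|_{U^{-1}}^2\le2m\eta$.*
2. *If $\mathbb Eg_j=0$ and $\mathbb Eg_j^2\le\eta^2$ for all $j$, then $\mathbb E\|\sum_jg_jY_j\|_{U^{-1}}\le2\sqrt m\,\eta$.*

*Proof:* Split the indices into two classes according to the parity of $\lfloor j/|d|\rfloor$, and fix one class $J$. If $j\in J$, then $j+d\notin J$. Hence the variables $(g_j)_{j\in J}$ are independent of one another and of $(Y_j)_{j\in J}$.

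Let $U_J=TI+\sum_{j\in J}Y_jY_j^\top$. Then $U^{-1}\preceq U_J^{-1}$ and $\sum_{j\in J}\|Y_j\|_{U_J^{-1}}^2\le m$. Conditioning on $(Y_j)_{j\in J}$ gives, in the two respective cases,
$$\mathbb E\sum_{j\in J}g_j\|Y_j\|_{U_J^{-1}}^2\le m\eta,\qquad\mathbb E\Big\|\sum_{j\in J}g_jY_j\Big\|_{U_J^{-1}}^2\le m\eta^2.$$
Adding the two classes proves the first claim. Jensen's inequality and the triangle inequality give the second. ∎

For the rest of this section, consider Scenario 2 and put $M=\bar A\bar B$. Then $\|M\|\le\gamma$ and
$$\phi_t=\sum_{k\ge0}\bar BM^kw_{t-1-k}.\tag{5}$$
The following form of the Cayley–Hamilton theorem reduces all lags to the first $n$.

**Lemma 4.** *There are real numbers $c_{k,l}$ such that $M^k=\sum_{l=0}^{n-1}c_{k,l}M^l$ for all $k\ge0$, and $\sum_{k\ge0}|c_{k,l}|\le\big(\frac{1+\gamma}{1-\gamma}\big)^n$ for each $l$.*

*Proof:* Let $p(z)=\det(I-zM)=\sum_jp_jz^j$. The product $p(z)\sum_kM^kz^k$ is the adjugate of $I-zM$, so it has degree at most $n-1$. Therefore
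$$\sum_{k\ge0}M^kz^k=\sum_{l=0}^{n-1}M^l\,\frac{z^l\sum_{j<n-l}p_jz^j}{p(z)}.$$
The eigenvalues of $M$ have modulus at most $\gamma$. Hence the absolute values of the coefficients of $p$ and $1/p$ sum to at most $(1+\gamma)^n$ and $(1-\gamma)^{-n}$, respectively. Comparing coefficients proves the lemma. ∎

For $0\le l<n$ and $-1\le j\le T-2$, define
$$Y_{l,j}=\bar BM^lw_j,\qquad U_l=TI+\sum_{j=-1}^{T-2}Y_{l,j}Y_{l,j}^\top.$$
The next lemma shows that the curvature dominates each $U_l$, however ill-conditioned that matrix is.

**Lemma 5.** *If $T,\mu\ge C_\delta$, then with probability at least $1-\delta$, we have $V\succeq c_0TI$ and $U_l\preceq C_\delta V$ for all $l<n$.*

*Proof:* Fix $l$ and a constant $Q>0$. For $j\le T-2-l$, write $\phi_{j+1+l}=Y_{l,j}+z_j$. Call such an index *bad* if $\zeta_{j+1+l}=0$ or $\|z_j\|>Q$. By (5),
$$\mathbb I\{j\text{ is bad}\}\le\frac2\mu\|w_{j+1+l}\|+\frac LQ\sum_{k\ge0,\ k\ne l}\gamma^k\|w_{j+l-k}\|.$$
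Every term on the right has a nonzero lag relative to $j$. The first part of Lemma 3 therefore gives
$$\mathbb E\sum_{j\text{ bad}}\|Y_{l,j}\|_{U_l^{-1}}^2\le2m\Big(\frac{2\sigma}\mu+\frac{\sigma_\phi}Q\Big).$$

Take $Q=C_\delta$ and $\mu\ge C_\delta$ large enough. By Markov's inequality, both of the following hold with probability at least $1-\delta/(2n)$:

- The sum over bad indices is at most $1/2$. Since the trace of a positive semidefinite matrix bounds its norm, $\sum_{j\text{ bad}}Y_{l,j}Y_{l,j}^\top\preceq U_l/2$.
- The $l$ indices $j>T-2-l$ satisfy $\|Y_{l,j}\|\le Q$.

Every remaining index satisfies
$$Y_{l,j}Y_{l,j}^\top\preceq2\zeta_{j+1+l}\,\phi_{j+1+l}\phi_{j+1+l}^\top+2Q^2I.$$
Summing over all indices gives $U_l\preceq TI+U_l/2+2V+2Q^2TI$, that is,
$$U_l\preceq4V+(2+4Q^2)TI.$$
A union bound over $l$, together with Lemma 2 at level $\delta/2$, finishes the proof. ∎

***Proof of Theorem 1:*** Fix a row. Let $\tilde\psi_t=\psi(u_t)-\beta_t$ for $0\le t<T$, and $\tilde\psi_t=0$ for $t\ge T$. As in [1, Lemma 3], we split
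$$S=\underbrace{\sum_t\beta_t\phi_t}_{(A)}+\underbrace{\sum_t\tilde\psi_t\phi_t}_{(B)}.$$

**Term (A):** By (5), this term equals $\sum_{j=-1}^{T-2}G_jw_j$, where
$$G_j=\sum_{k=0}^{T-2-j}\beta_{j+1+k}\bar BM^k.$$
These matrices are deterministic, and $\|G_j\|\le C\mu^{1-\alpha}$ by (4). We bound the term $j=-1$ directly and apply Lemma 1 to the others. This gives
$$\mathbb E\|(A)\|\le C\mu^{1-\alpha}T^{1/\alpha}.\tag{6}$$

**Term (B):** By (5) and Lemma 4, this term equals $\sum_{l<n}S_l$, where
$$S_l=\sum_{k\ge0}c_{k,l}\sum_{j=-1}^{T-2}\tilde\psi_{j+1+k}Y_{l,j}.$$
Apply the second part of Lemma 3 to each inner sum, with $d=k+1$. By (4) and Lemma 4,
$$\mathbb E\|S_l\|_{U_l^{-1}}\le C\mu^{1-\alpha/2}.\tag{7}$$

We now combine Lemma 5 with Markov's inequality for (2), (6) and (7). With probability at least $1-\delta/n$, we have $V\succeq c_0TI$, $\max_{t<T}\|\phi_t\|\le b:=C_\delta T^{1/\alpha}$, and
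$$\|S\|_{V^{-1}}\le C_\delta\big(\mu^{1-\alpha/2}+\mu^{1-\alpha}T^{1/\alpha-1/2}\big)=C_\delta\,\mu^{1-\alpha/2}\big(1+(\mu_*/\mu)^{\alpha/2}\big).$$
The equality uses $\mu_*^{\alpha/2}=T^{1/\alpha-1/2}$.

On this event, $V_b=V$. For $\mu\ge\mu_*$, we may take $r=C_\delta\mu^{1-\alpha/2}/\sqrt T$ in Proposition 1. Its remaining condition is
$$\frac{rb}{\mu}=C_\delta\Big(\frac{\mu_*}{\mu}\Big)^{\alpha/2}\le\frac12,$$
which holds for $\mu\ge K\mu_*$ with $K$ large enough. A union bound over the rows completes the proof. ∎

## VI. Proof of Theorem 2

We compare a system that has a small coupling with a mixture of uncoupled systems. In the mixture, a hidden sign controls the skewness of both a regressor and the next disturbance. The use of shared random signs to perturb two nuisance components is borrowed from semiparametric lower bounds [14].

We use the Bretagnolle–Huber inequality in the following form.

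**Lemma 6** ([15, Lemma 2.6])**.** *For probability measures $P,P'$ and any event $E$, we have $P(E)+P'(E^c)\ge\frac12\exp(-\mathrm{KL}(P\|P'))$.*

***Proof of Theorem 2:*** Let $\eta=\log(1/\delta)/(8T)\le1/8$, and set
$$\varepsilon=\tfrac12\eta^{1-1/\alpha},\qquad q=\tfrac12\eta^{2/\alpha-1},\qquad\Lambda=\tfrac14q^{-1/\alpha},\qquad h=\frac{q\Lambda}{1-q},\qquad a=\varepsilon h.$$
Then $\varepsilon,q,h\le1/2$, and
$$q\varepsilon^2=\frac\eta8,\qquad a\ge\frac18(\eta q)^{1-1/\alpha}\ge\frac1{16}\eta^{2(\alpha-1)/\alpha^2}.\tag{8}$$

In all systems below, the second row of $\bar A$ is zero. Write
$$v_t=x_t^{(2)}=w_{t-1}^{(2)},\qquad u_t=w_t^{(1)},\qquad y_t=x_{t+1}^{(1)}.$$
Within each system, all the variables $u_t,v_t$ are independent. We take $x_0^{(1)}=0$ and let $v_T$ be a uniform sign. The informative data are then the pairs $(v_t,y_t)$ for $0\le t<T$.

Let $g(z)=e^{-|z|}/2$ be the Laplace density. For $s=\pm1$, define
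$$f_s(z)=\frac{g(z-a)+g(z+a)}2+\frac s\varepsilon\cdot\frac{g(z-a)-g(z+a)}2.$$
The ratio $g(z-a)/g(z+a)$ lies in $[e^{-2a},e^{2a}]$. Hence the second term is at most $\tanh(a)/\varepsilon\le h$ times the first in absolute value. It follows that $f_s$ is a probability density bounded by $3/4$. Its mean is $sa/\varepsilon=sh$, and
$$\sum_{s=\pm1}\frac{1+\varepsilon sv}2f_s(z)=g(z-av),\qquad v=\pm1.\tag{9}$$

**The coupled system:** Let $\bar a_1=(0,a)^\top$, and let each $v_t$ be a uniform sign. Draw a label $J_t$ that equals $0$ with probability $1-q$, and each of $\pm1$ with probability $q/2$. Given $J_t$, let $u_t$ have density $g(z-\Lambda J_t)$.

**The uncoupled systems:** Let $\bar A=0$, and fix signs $s_0,\dots,s_{T-1}$.

- With probability $1-\eta$, let $v_t$ be a random sign with mean $\varepsilon s_t$. Otherwise, let $v_t=-s_t\varepsilon(1-\eta)/\eta$; we call this outcome a *spike*.
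- With probability $1-q$, set $J_t=0$ and draw $u_t$ from $f_{s_t}$. Otherwise, set $J_t=-s_t$ and draw $u_t$ from $g(z-\Lambda J_t)$.

**Verification of the assumptions:** All means vanish, since $(1-q)h=q\Lambda$. We have $\mathbb E|v_t|^\alpha\le1+\eta(\varepsilon/\eta)^\alpha\le2$. The Laplace law has variance $2$, while $a\le1/4$ and $q^{1/\alpha}\Lambda=1/4$. Therefore
$$\mathbb E|u_t|^\alpha\le(\tfrac32+1)(\sqrt2+\tfrac14)^\alpha\le7,$$
and Assumption 2 holds with $\sigma=10$.

Each coordinate of $w_t$ gives mass at most $7/8$ to any interval of length one. Indeed, $u_t$ has density at most $3/4$, and $v_{t+1}$ takes each of the values $\pm1$ with probability at least $1/8$. Every unit vector has an entry of magnitude at least $1/\sqrt2$. Conditioning on the other noise coordinate proves Assumption 3 with $\lambda=1/3$ and $\kappa=1/8$. All these systems are thus reference instances.

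**Comparison of the laws:** Draw the signs $s_t$ independently and uniformly. The triples $(v_t,y_t,J_t)$ are then i.i.d. Denote their law by $P_0$ under the mixture, and by $P_1$ under the coupled system. Let $P_0'$ be $P_0$ conditioned on the absence of a spike, so that $P_0\ge(1-\eta)P_0'$.

Under $P_0'$, the variable $v$ is a uniform sign, and the hidden sign equals $s$ with conditional probability $(1+\varepsilon sv)/2$. By (9), the joint densities of $(y,J)$ given $v$ are as follows.

| | $J=0$ | $J=j\in\{\pm1\}$ |
|---|---|---|
| $P_0'$ | $(1-q)\,g(y-av)$ | $\frac q2(1-\varepsilon jv)\,g(y-j\Lambda)$ |
| $P_1$ | $(1-q)\,g(y-av)$ | $\frac q2\,g(y-j\Lambda-av)$ |

The two laws agree exactly on $\{J=0\}$. A sign with mean $\pm\varepsilon$ has divergence at most $\varepsilon^2$ from a uniform sign. Two Laplace laws shifted by $a$ have divergence $e^{-a}+a-1\le a^2/2$. By the chain rule and (8),
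$$\mathrm{KL}(P_0'\|P_1)\le q(\varepsilon^2+a^2/2)\le\eta/4.$$

Lemma 6 now gives, for every event $E$,
$$P_0^{\otimes T}(E)+P_1^{\otimes T}(E^c)\ge\tfrac12(1-\eta)^Te^{-T\eta/4}\ge\tfrac12e^{-2T\eta}=\tfrac12\delta^{1/4}>2\delta.\tag{10}$$
Take $E=\{\hat a_1^{(2)}\ge a/2\}$. The error is at least $a/2$ with probability greater than $\delta$, either on the coupled system or on the mixture. In the latter case, the same holds for some fixed sign sequence. Finally, (8) and $8^{-2(\alpha-1)/\alpha^2}\ge1/3$ give the stated constant. ∎

## VII. Proof of Theorem 3

Take $\phi(x)=x^{(2)}$ and $\bar A=0$. Let $v_t$ be as in the uncoupled system of Section VI, with $s_t\equiv1$, $\eta=1/(2T)$ and $\varepsilon=\frac12\eta^{1-1/\alpha}$. Independently, let
$$u_t=4\bar\mu(\xi_t-q),\qquad\xi_t\ \text{i.i.d. Bernoulli}(q),\qquad q=\tfrac14\bar\mu^{-\alpha}\in\Big[\frac1{4T},\frac14\Big].$$
Since $(\mathbb E|u_t|^\alpha)^{1/\alpha}\le8\bar\mu q^{1/\alpha}\le4$, this is a reference instance.

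With probability at least $1/2$, no spike occurs. We condition on this event, so that the $v_t$ are independent signs with mean $\varepsilon$.

**Case 1:** $\mu\ge1$. Optimality gives $\sum_t\psi(u_t-\hat a_1v_t)v_t=0$. Since $\psi$ is 1-Lipschitz,
$$|\hat a_1|\ge|S|/T,\qquad S=\sum_t\psi(u_t)v_t.\tag{11}$$
Here $\psi(u_t)=-4\bar\mu q$ if $\xi_t=0$, and $\psi(u_t)\in[\bar\mu,4\bar\mu]$ if $\xi_t=1$. The summands of $S$ are i.i.d. and bounded by $4\bar\mu$, and
$$\operatorname{Var}S\ge T(1-\varepsilon^2)\,\mathbb E\psi(u_t)^2\ge\tfrac3{16}T\bar\mu^{2-\alpha}\ge\tfrac3{16}\bar\mu^2.$$
It follows that
$$\mathbb E(S-\mathbb ES)^4\le3(\operatorname{Var}S)^2+64\bar\mu^2\operatorname{Var}S\le C(\operatorname{Var}S)^2.$$
Hence $\mathbb ES^4\le C(\mathbb ES^2)^2$ with an absolute constant. By the Paley–Zygmund inequality, $|S|\ge\frac12(\mathbb ES^2)^{1/2}$ with probability at least $c$.

The variance bound and (11) give the first term of $\mathcal E(\bar\mu)$. If $\mu>T^{1/\alpha}$, that term dominates the second. If $\mu\le T^{1/\alpha}$, then
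$$\mathbb E\psi(u_t)=q\mu-4(1-q)q\mu\le-\tfrac12\mu^{1-\alpha}.$$
Thus $|\mathbb ES|\ge\frac12T\varepsilon\mu^{1-\alpha}$, which gives the second term.

**Case 2:** $\mu<1$. Now $\bar\mu=1$ and $u_t\in\{-1,3\}$. By Case 1 at threshold one, $S_1=\sum_t\operatorname{sgn}(u_t)v_t$ satisfies $|S_1|\ge cT\mathcal E(1)$ with probability at least $c$.

If $\mu\ge1/2$, apply (11) with $S=\mu S_1$. If $\mu<1/2$, including the $\ell_1$ case, the objective is affine with nonzero slope on $[-1/2,1/2]$. Hence $|\hat a_1|\ge1/2\ge\mathcal E(1)/4$. ∎

## VIII. Proof of Theorem 4

We first obtain the three rates at a fixed confidence level.

**Lemma 7.** *In each scenario, for $T\ge C$, the corresponding single-block estimator satisfies $\max_i\|\hat a_i-\bar a_i\|\le CT^{-\nu}$ with probability at least $7/8$.*

*Proof:* Scenario 2 follows from Theorem 1. In the other scenarios, fix a row. Apply Lemma 2 with failure probability $1/(16n)$, and take $b=R$.

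In Scenario 1, take $\mu=4\sigma$ and delete the terms with $\|\phi_t\|>R$. Since $\beta_t=0$, the remaining score is a martingale, and $\mathbb E\|S\|^2\le\mu^2R^2T$.

In Scenario 3, take $\mu=4\sigma T^{1/\alpha}$. The martingale differences $(\psi(u_t)-\beta_t)\phi_t$ have $\alpha$th moments at most $(2\sigma\sigma_\phi)^\alpha$. By Lemma 1, (2) and (4),
$$\mathbb E\|S\|\le CT^{1/\alpha}+CT\mu^{1-\alpha}\le CT^{1/\alpha}.$$

In both cases, Markov's inequality gives $\|S\|\le CT^{1-\nu}$ except with probability $1/(16n)$. Proposition 1 then applies with $r=CT^{-\nu}$, since $rR\le\mu/2$ for $T\ge C$. A union bound over the rows finishes the proof. ∎

Taking a median is a classical way to amplify confidence, and it is used across independent trajectories in [10]. Along one trajectory, we must also ensure that most blocks start from a moderate state.

**Lemma 8.** *There is a constant $Q=C$ such that, if $N\ge C$, then with probability at least $1-e^{-k}$, fewer than $k/4$ indices $0\le j<k$ satisfy $\|x_{jN}\|>Q$.*

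*Proof:* Let $Z_j=1+\|x_{jN}\|$ and $D=1+\sigma/(1-\gamma)$. Put $\theta=(4eD^2)^{-4}$ and $Q=1/\theta$, and require $\gamma^N\le\theta$. Then
$$\mathbb E[Z_{j+1}\mid\mathcal F_{jN}]\le\gamma^NZ_j+D\le2D\,\theta^{\mathbb I\{\|x_{jN}\|>Q\}}Z_j.$$
Let $n_j$ count the indices $l<j$ with $\|x_{lN}\|>Q$. The process $Z_j(2D)^{-j}\theta^{-n_j}$ is a supermartingale. Since $Z_k\ge1$ and $\mathbb EZ_0\le D$, we obtain $\mathbb E\theta^{-n_k}\le(2D)^{2k}$. Therefore
$$\mathbb P(n_k\ge k/4)\le(2D)^{2k}\theta^{k/4}=e^{-k}.$$
This proves the lemma. ∎

***Proof of Theorem 4:*** **Upper bounds.** Condition on $\mathcal F_{jN}$, and suppose that $\|x_{jN}\|\le Q$. Block $j$ is then a trajectory that satisfies Assumptions 1–3 with $\max\{\sigma,Q\}$ in place of $\sigma$. Here we use that Assumption 2 does not require a centered initial state.

By Lemma 7, the block has error at most $CN^{-\nu}$ with conditional probability at least $7/8$. By the Azuma–Hoeffding inequality, fewer than $k/4$ of these blocks fail, except with probability $e^{-k/32}$.

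Together with Lemma 8, this shows that more than half of all blocks are accurate, with probability at least $1-e^{-k/32}-e^{-k}\ge1-\delta$. Every entry of the median then has error at most $CN^{-\nu}\le C(\log(1/\delta)/T)^\nu$.

**Lower bounds.** Scenario 2 is Theorem 2. For the other scenarios, use the notation of Section VI with $\eta=\log(1/\delta)/(8T)$, and let the $v_t$ be uniform signs. As in (10), it suffices to give two systems whose testing errors sum to at least $\frac12e^{-2T\eta}$.

In Scenario 1, take $\phi(x)=x$, let $u_t$ have density $g$, and compare the couplings $a=0$ and $a=\sqrt\eta$. The divergence between the trajectories is at most $T\eta/2$, so Lemma 6 applies.

In Scenario 3, we embed the usual rare-event example for mean estimation [4]. Take $\phi(x)=|x^{(2)}|$, so that $\phi_t=1$. Compare the system $\bar a_1=0$, $u_t=0$ with the system
$$\bar a_1=\tfrac12\eta^{1-1/\alpha},\qquad u_t=\tfrac12\eta^{-1/\alpha}(\xi_t-\eta),\qquad\xi_t\ \text{i.i.d. Bernoulli}(\eta).\tag{12}$$
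Both are reference instances. Their trajectories coincide when all $\xi_t$ vanish, which has probability $(1-\eta)^T\ge e^{-2T\eta}$.

In both scenarios, half of the separation is at least $\frac1{100}(\log(1/\delta)/T)^\nu$. ∎

*Remark 6:* Independence in Theorem 1 cannot be relaxed to a martingale difference condition. In (12), take the linear map $\phi(x)=x^{(2)}$ and multiply $u_t$ by $v_t$. The noise still has zero conditional mean and bounded conditional moments, and the two trajectories still coincide when all $\xi_t$ vanish. The lower bound $T^{-(\alpha-1)/\alpha}$ then applies to a linear system.

## IX. Conclusion

For independent zero-mean noise with a moment of order $\alpha\in(1,2)$, linear basis functions lead to the minimax rate $T^{-2(\alpha-1)/\alpha^2}$. The Huber estimator attains it at a threshold far below the usual heavy-tail choice, and is then polynomially faster in the worst case than both of its limiting estimators.

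The results are sharp in the trajectory length and the confidence level. We have not optimized the dependence on dimension, which is exponential in $n$ through Lemma 4, and the tuning uses $\alpha$ and the constants in the assumptions. The lower bound uses two states, so the rate for scalar linear systems remains open.
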